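# On Set Cover with Small Sets in the Streaming Model & the Trade-off Between Passes and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study unweighted set cover when every set in the stream has at most $K$ of the $n$ elements. The algorithm makes $p$ passes, uses $n\,\mathrm{polylog}\,n$ bits, and must output the sets of its cover. Both $K$ and $p$ are fixed while $n$ grows. A known threshold algorithm has ratio $g(K,p)=1+(p+1)(K^{1/(p+1)}-1)$. We show that it is optimal up to lower-order terms and two passes. As $K\to\infty$ with $p=K^{o(1)}$, no randomized algorithm beats $(1-o(1))\,g(K,p+2)$, whatever its running time. If also $p=\omega(\sqrt{\log K})$, the optimal ratio is $(1-o(1))\,g(K,p)$. For each fixed $p$ it is $\Theta(K^{1/(p+1)})$. For maximum coverage, we show that the optimal $p$-pass factor tends to $1-(\frac{p}{p+1})^p$ as $K\to\infty$. All our lower bounds come from one theorem, which turns a set system of constant size into a hard stream of constant-size sets.

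## 1 Introduction

A graph streaming algorithm reads the edges of a graph a few times, with memory close to the number of vertices. Saha and Getoor [17] carried this model over to hypergraphs, whose hyperedges arrive as a stream of sets. They gave a $\frac14$-approximation for maximum coverage, and a logarithmic approximation for set cover in polylogarithmically many passes. They asked how far the first guarantee can be improved, and how the second depends on the number of passes.

They also remarked that a one-pass algorithm which keeps a minimal cover cannot beat the ratio $K$, the size of the largest set. This parameter measures how far the input is from a graph. It also governs the offline problem, where greedy has ratio at most $1+\ln K$ however large the universe is. In this paper we study their two questions for hypergraphs in which $K$ is a constant.

**Small sets:** In the blog-monitoring application of [17], the elements are topics and the sets are blogs. The list of topics may be huge while each blog covers only a few. The known lower bounds on the pass trade-off do not apply to such inputs, because their sets grow with $n$. Disjoint copies of a small hard instance do not help either. They contain only $O(n)$ distinct sets, and the algorithm can store them all.

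We show that small sets are nevertheless hard. Let $\rho(K,p)$ be the optimal $p$-pass ratio for set cover with sets of size at most $K$ (Section 2.2), and let
$$g(K,p)=1+(p+1)\big(K^{1/(p+1)}-1\big).$$
The threshold algorithm of Chakrabarti and Wirth [5] gives $\rho(K,p)\le g(K,p)$.

**Contributions:**

1. We prove a lifting theorem (Section 3). It converts a finite object, which we call a *template*, into an unconditional multi-pass lower bound for streams of constant-size sets.
2. We show that $\rho(K,p)\ge\lfloor K^{1/(p+1)}\rfloor/(p+1)$ for all $K$ and $p$ (Section 4.1). This is tight up to a factor depending only on $p$.
3. Our main result (Section 4.3) is that, as $K\to\infty$ with $p=K^{o(1)}$,
$$(1-o(1))\,g(K,p+2)\ \le\ \rho(K,p)\ \le\ g(K,p).$$
In particular, $\Theta(\log K)$ passes are necessary and sufficient for ratio $O(\log K)$. Also, $K^{o(1)}$ passes cannot improve the leading term $\ln K$ of offline greedy.
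4. For every fixed $p$, we show that the optimal factor for maximum coverage tends to $1-(\frac p{p+1})^p$ as $K\to\infty$ (Section 4.4). The limit is $\frac12$ for one pass and $\frac59$ for two.

## 2 Coverage Problems with Small Sets

This section fixes the model, reviews earlier bounds, and recalls the algorithms that our lower bounds match.

### 2.1 Background

An instance is a family of sets, each of size at most $K$, whose union is a universe of $n$ elements.

**DEFINITION 1.** *Set cover* asks for the fewest sets whose union is the universe.

**DEFINITION 2.** *Maximum coverage* asks, given $k$, for at most $k$ sets whose union is as large as possible.

In both problems $OPT$ denotes the optimum value.

### 2.2 The Set-Streaming Model & Related Work

The universe is known in advance. The sets arrive in an adversarial order, which is the same in each pass. The algorithm may be randomized and has unlimited time. At the end it computes a list of sets from its memory, each written out by its elements. On every input, with probability at least $\frac23$, all listed sets must belong to the stream and form a solution of the promised quality.

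For fixed $K$ and $p$, we let $\rho(K,p)$ be the infimum of the set cover ratios achievable with $p$ passes and $n\,\mathrm{polylog}\,n$ bits. Our lower bounds hold even for $n^{1+1/(\log\log n)^C}$ bits, where $C$ does not depend on $n$.

For sets of unrestricted size, Emek and Rosén [6] showed that the one-pass ratio is $\Theta(\sqrt n)$. The closest work to ours is that of Chakrabarti and Wirth [5], who placed the $p$-pass ratio between about $n^{1/(p+1)}/(p+1)^2$ and $(p+1)n^{1/(p+1)}$. Assadi and Sundaresan [4] extended the trade-off to larger memory. Nisan [15] proved a logarithmic communication barrier, and Har-Peled et al. [11] proved bounds for exact set cover with sparse sets.

For maximum coverage, Feldman et al. [8] proved a one-pass barrier at $\frac12$, and McGregor and Vu [14] proved a multi-pass barrier at $1-1/e$.

These bounds do not constrain algorithms with $n\,\mathrm{polylog}\,n$ bits when $K$ is constant. The bounds we know for constant $K$ come from matching. For example, the optimality of greedy matching, due to Assadi, Jiang and Xiang [2], gives $\rho(2,1)=\frac32$. We know of no earlier lower bound on $\rho(K,p)$ that grows with $K$.

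### 2.3 The Threshold Algorithms

The following algorithm is from [5], with $K$ in place of $n$.

**Algorithm 2.1: THRESHOLD COVER**

```
for j ← 1 to p
  do θ_j ← K^(1 − j/(p+1))
     for each set S in pass j
       do if S has at least θ_j uncovered elements then select S
          store S as the witness of each element of S that has none
select the witness of every element that is still uncovered
```

**LEMMA 2.1.** $\rho(K,p)\le g(K,p)$.

*Proof:* The algorithm stores $O(n)$ sets. Put $\theta_0=K$ and $\theta_{p+1}=1$. Let $U_j$ count the uncovered elements after pass $j$, with $U_0=n$ and $U_{p+1}=0$. Then $U_j\le\theta_j\,OPT$ for $0\le j\le p$. The number of selected sets is at most
$$\sum_{j=1}^{p+1}\frac{U_{j-1}-U_j}{\theta_j}=\frac{U_0}{\theta_1}+\sum_{j=1}^pU_j\Big(\frac1{\theta_{j+1}}-\frac1{\theta_j}\Big)\le g(K,p)\,OPT.\qquad\blacksquare$$

The corresponding algorithm for maximum coverage is due to Norouzi-Fard et al. [16].

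**LEMMA 2.2.** *For fixed $K$, $p$ and $\varepsilon>0$, maximum coverage has a $p$-pass algorithm with factor $1-(\frac p{p+1})^p-\varepsilon$ and $n\,\mathrm{polylog}\,n$ bits.*

*Proof:* Run $O(\varepsilon^{-1}\log n)$ guesses in parallel, one of which is a value $v\in[(1-\varepsilon)OPT,OPT]$. Let $\alpha=p/(p+1)$. In pass $j$ use the threshold $\theta_j=\alpha^jv/k$, and stop once $k$ sets are selected.

Let $U$ be $v$ minus the number of covered elements. If pass $j$ ends with fewer than $k$ sets selected, then $U\le k\theta_j$ at that time. This proves the claim if the algorithm never stops early. If it stops in pass $j$, the summation in Lemma 2.1 gives $k\le k(1+j/p)-U/\theta_j$. Hence $U\le(j/p)\alpha^jv\le\alpha^pv$. ∎

## 3 From Templates to Hard Streams

We first define templates. We then give a geometric lemma and a communication lemma, and combine them into the lifting theorem.

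### 3.1 Templates

Divide a stream into $P$ consecutive parts, called *positions*. A $p$-pass algorithm reads the sequence $1,\dots,P$ a total of $p$ times.

**DEFINITION 3.** A *$p$-pass template* consists of the following.

- A division of this sequence of $pP$ readings into $T$ consecutive intervals, called *phases*. We write $I_t$ for the set of positions read in phase $t$.
- An integer $D\ge2$. The strings $\omega\in\mathbb Z_D^T$ are called *worlds*.
- A finite set $Q$ and, for each world $\omega$, a partition of $Q$ into possibly empty *pieces* $S_1(\omega),\dots,S_P(\omega)$.

A piece $S_i(\omega')$ is a *decoy for $\omega$* if $\omega'\ne\omega$ and $i\in I_t$, where $t$ is the first index at which the two worlds differ.

Informally, the symbol $\omega_t$ is disclosed just after phase $t$. A decoy is a piece chosen during some phase under a wrong guess of the symbol about to be disclosed. We will force a streaming algorithm to work almost entirely with decoys.

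### 3.2 Lines and Colours

The next lemma is a hypergraph version of the Ruzsa–Szemerédi constructions in [9, 10, 1].

**LEMMA 3.1.** *Fix $D\ge2$ and $0<\eta<1$. For every $d\ge4$ there is a set $A$ with*
$$d\le|A|\le d^{O(\log\log d)},\qquad |A|/D\ge2+2\log_2d,$$
*that has the following structure. For each direction $j\in[d]$ there are a partition of $A$ into "$j$-lines" of size $D$, a colouring $\chi_j:A\to\mathbb Z_D$, and an exceptional set $E_j$ of size at most $\eta|A|$, such that:*

1. *$\chi_j$ is a bijection on every $j$-line;*
2. *for $j'\ne j$, the colouring $\chi_j$ is constant on every $j'$-line that is not contained in $E_j$.*

*Proof:* Let $\theta=\eta/(3D)$ and $m=\lceil4\theta^{-2}\ln d\rceil$. By Hoeffding's inequality, two random vectors in $\{\pm1\}^m$ have inner product above $\theta m$ in absolute value with probability at most $2/d^2$. So there are $u_1,\dots,u_d\in\{\pm1\}^m$ with $|\langle u_j,u_{j'}\rangle|\le\theta m$ whenever $j\ne j'$.

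Take $A=\mathbb Z_{Dm}^m$, which satisfies the size bounds. Let $\phi_j(a)\in\{0,\dots,Dm-1\}$ be the residue of $\langle u_j,a\rangle$, and put $\chi_j(a)=\lfloor\phi_j(a)/m\rfloor$. The $j$-lines are the sets $\{a+eu_j:0\le e<D\}$ with $\chi_j(a)=0$. Adding $u_j$ adds $m$ to $\phi_j$, so these lines partition $A$ and satisfy (1).

Let $E_j$ consist of those $a$ for which $\phi_j(a)$ is within $D\theta m$ of a multiple of $m$. The residues are equidistributed, so $E_j$ has density at most $2D\theta+1/m\le\eta$. Along a $j'$-line, $\phi_j$ moves cyclically by less than $D\theta m$. This proves (2). ∎

### 3.3 Hidden Pointers

Fix positive integers $b$ and $d_t,r_t$ for $1\le t\le T$. We define random trees recursively, with all choices independent.

- A *$T$-tree* is a single leaf holding a uniform *secret* in $\mathbb Z_b$.
- A *$(t-1)$-tree* has a root holding a uniform *pointer* in $[d_t]$. Below the root are $d_t$ groups, each consisting of $r_t$ many $t$-trees.

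The pointers at the roots of $(t-1)$-trees form *layer $t$*. In a forest, all roots are *active*. A child of an active node is active if it lies in the group named by that node's pointer.

A *protocol* on a forest of $t$-trees is a sequence of messages $\Pi_{t+1},\dots,\Pi_T$. The message $\Pi_u$ is a function of the earlier messages and of all the data except layer $u$. At the end a referee, who sees the messages and all pointers, guesses the secrets of the active leaves.

The proof of the next lemma adapts the round elimination of Viola and Wigderson [18].

**LEMMA 3.2.** *Let $\eta>0$, and let $c_0,\dots,c_T$ be positive integers. Suppose that $b\ge4^{1/\eta}$ and that, for $1\le t\le T$,*
$$c_{t-1}=r_tc_t,\qquad d_t\ge2\cdot16^{1/\eta}c_t,\qquad r_t\ge2+2\log_2d_t.$$
*Consider a protocol on $N\ge1$ independent $t$-trees, with messages of $c_tN$ bits each. The probability that the referee is right on at least a fraction $(T-t+1)\eta$ of the active leaves is at most $2^{-N}$.*

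*Proof:* Call this event *success*. For $t=T$ there are no messages, and success has probability at most $2^Nb^{-\eta N}\le2^{-N}$.

Assume the statement for $t$. Suppose that a protocol on $N$ many $(t-1)$-trees succeeds with probability above $2^{-N}$. Write $d=d_t$, $r=r_t$ and $h=2c_t$. Let $J\in[d]^N$ be the root pointers, and let $V$ be all the other data. The first message $\Pi_t$ depends only on $V$.

Call $V$ *rich* if at least a fraction $2^{-N-1}$ of the vectors $J$ give success. Then $V$ is rich with probability above $2^{-N-1}\ge4^{-N}$.

For a rich $V$, choose successful vectors $J^1,\dots,J^h$ one at a time. We require each to have fewer than $\eta N$ coordinates in which it agrees with an earlier one. This is possible, because at each step the fraction of vectors violating the requirement is at most
$$2^N(h/d)^{\eta N}\le8^{-N}<2^{-N-1}.$$

By the pigeonhole principle, some fixed tuple $(\Pi_t,J^1,\dots,J^h)$ arises from a set of rich $V$ of probability above
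$$2^{-N(2+c_{t-1}+h\log_2d)}\ \ge\ 2^{-Nhr}.$$
Here we used $c_{t-1}=hr/2$ and $2+h\log_2d\le hr/2$.

At each root select exactly $h$ groups, including all those named by $J^1,\dots,J^h$. Fix the data in the other groups so that the conditional probability of this set of $V$ stays above $2^{-Nhr}$. What remains is a forest of $N'=Nhr$ independent $t$-trees.

On this forest, run the rest of the protocol $h$ times in parallel. Run $i$ uses the root pointers $J^i$ and the fixed message $\Pi_t$. Each combined message has $hc_{t-1}N=c_tN'$ bits and still ignores its own layer. For each $t$-tree, the referee uses the guesses from the first run in which that tree is active, if there is one.

If all $h$ runs succeed, each loses less than a fraction $\eta$ of its active leaves to earlier runs. So the new protocol succeeds. This has probability above $2^{-N'}$, a contradiction. ∎

### 3.4 The Stream

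Fix a template, a size bound $K$, and $0<\varepsilon<1$. Let $\eta=\varepsilon/(2T+1)$, and let $b$ be a prime larger than $D$ and $4^{1/\eta}$.

**Parameters:** Start with a large integer $c_T$. For $t=T,\dots,1$, put $d_t=\lceil2\cdot16^{1/\eta}c_t\rceil$ and take $A_t$ from Lemma 3.1 with $d_t$ directions. Then put $r_t=|A_t|/D$ and $c_{t-1}=r_tc_t$. These numbers satisfy the hypotheses of Lemma 3.2.

The set of *points* is
$$X=A_1\times\dots\times A_T\times\mathbb Z_b.$$
The universe is $X\times Q$, so $n=|X||Q|$.

We have $c_0=\Theta(c_Tn)$, $c_T\le n$, and $\log c_{t-1}=O(\log c_t\log\log c_t)$. Hence $\log n=O(\log c_T\,(\log\log n)^T)$. For large $c_T$ it follows that
$$c_0\ \ge\ n^{1+1/(\log\log n)^{T+1}}.\tag{3.1}$$

**Boxes:** Draw one random $0$-tree. At each node of depth $t-1$, identify the $r_t$ children in group $j$ with the $j$-lines of $A_t$. A leaf is then a sequence $((j_1,\ell_1),\dots,(j_T,\ell_T))$, where $\ell_t$ is a $j_t$-line. Its *box* is $\ell_1\times\dots\times\ell_T\times\mathbb Z_b$.

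The leaf gives each point $(a_1,\dots,a_T,z)$ of its box the *label* $(\chi_{j_1}(a_1),\dots,\chi_{j_T}(a_T))$. This identifies the box with $\mathbb Z_D^T\times\mathbb Z_b$.

The boxes of the active leaves partition $X$. The *true world* $\omega(x)$ of a point $x$ is the label given by its active leaf. We call $x$ *good* if $a_t\notin E_{j_t}$ for all $t$, where the $j_t$ are the directions of that leaf. The direction $j_t$ is determined by the pointers and $a_1,\dots,a_{t-1}$. So at most a fraction $T\eta$ of the points are not good.

**Sets:** A leaf with secret $\sigma$ partitions its box into the *bundles*
$$\{(\omega+e\mathbf 1,\ z+e\sigma):e=0,\dots,D-1\},\qquad\omega_1=0,\quad z\in\mathbb Z_b,$$
where $\mathbf 1$ is the all-ones string. For a bundle $\Gamma$ and a position $i$, form the set
$$\bigcup_{x\in\Gamma}\{x\}\times S_i(\text{label of }x).$$
Cut it, by a fixed rule, into as few sets of size at most $K$ as possible. These are the sets that the leaf *offers* to position $i$.

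Position $i$ takes the offer of a leaf exactly when, for every $t$ with $i\notin I_t$, the direction $j_t$ equals the pointer of the leaf's ancestor at depth $t-1$. It lists the sets it takes in a fixed order of leaves and bundles. The stream is the concatenation of the $P$ positions.

Two properties are immediate. Every position takes the offers of all active leaves. Also, if $i\in I_t$, then the content of position $i$ does not depend on layer $t$.

### 3.5 Analysis of the Stream

The *trace* of a set $S$ at a point $x$ is $\{u\in Q:(x,u)\in S\}$. The set *touches* $x$ if this trace is nonempty. A nonempty trace is *tame* if it is contained in a decoy for $\omega(x)$, and *wild* otherwise. Every trace of a set in the stream is contained in some piece.

**LEMMA 3.3.** *A set in the stream that comes from an inactive leaf has at most one wild trace at good points. It does not touch two good points of the same active box.*

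*Proof:* Let the set belong to position $i$, and assume that it touches a good point. Let $t$ be the first depth at which the path to its leaf is inactive. The ancestor at depth $t-1$ is active and has a pointer $J\ne j_t$. Since the offer was taken, $i\in I_t$.

For every point of the bundle, the label agrees with the true world in the first $t-1$ symbols. The $t$-th symbol of the true world is $\chi_J(a_t)$. The bundle contains a good point, so $\chi_J$ is constant on $\ell_t$ by Lemma 3.1. On the other hand, the $t$-th symbols of the $D$ labels are all different.

So at all but one point of the bundle, the label first differs from the true world at index $t$. The nonempty traces at these points are tame.

Finally, two points of the bundle have different coordinates $a_t$ with the same colour under $\chi_J$. These coordinates cannot lie on one $J$-line, so the two points are in different active boxes. ∎

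We can now state the lifting theorem.

**THEOREM 3.1.** *Fix a $p$-pass template, $K\ge1$ and $0<\varepsilon<1$. For infinitely many $n$, the random stream above has the following properties.*

*(a) Every set has size at most $K$ and touches at most $D$ points. The universe has a cover by at most $|X|(P/D+|Q|/K)$ sets. If $K\ge D|Q|$, it has one by at most $|X|P/D$ sets.*

*(b) Run any $p$-pass algorithm with at most $n^{1+1/(\log\log n)^{T+1}}$ bits. With probability at least $\frac12$, one of the following holds:*

- *the output contains a set that is not in the stream;*
- *there is $X'\subseteq X$ with $|X'|\ge(1-\varepsilon)|X|$ such that each output set has at most one wild trace on $X'$.*

*Proof:* The active leaves have $|X|/D$ bundles. Before cutting, their $|X|P/D$ sets partition the universe. Cutting adds at most $n/K$ sets, and adds none if $K\ge D|Q|$. This proves (a).

For (b), fix the algorithm's random bits, and let $\Pi_t$ be its memory at the end of phase $t$. The positions read in that phase do not depend on layer $t$. By (3.1), we obtain a protocol as in Lemma 3.2 on a single $0$-tree. The referee can compute the algorithm's output.

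Call an active leaf *exposed* if some output set touches two good points of its box. The referee knows all pointers and can recognize this. If the set is in the stream, Lemma 3.3 shows that it comes from this very leaf. The two points then lie in one bundle. Their labels give their indices $e\ne e'$, and their last coordinates differ by $(e-e')\sigma$. Since $b>D$ is prime, the referee recovers the secret $\sigma$.

By Lemma 3.2, with probability at least $\frac12$, either some output set is not in the stream or less than a fraction $(T+1)\eta$ of the active leaves are exposed. Suppose that all output sets are in the stream and that the latter holds. Let $X'$ consist of the good points in the boxes of the unexposed active leaves. Then
$$|X'|\ge(1-(2T+1)\eta)|X|=(1-\varepsilon)|X|.$$
An output set from an active leaf touches at most one point of $X'$. Lemma 3.3 handles all other output sets. ∎

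Our algorithms are correct with probability at least $\frac23$. So in some outcome the output is correct and the set $X'$ exists. In the next section we always work with such an outcome.

## 4 Lower Bounds for Set Cover and Maximum Coverage

It remains to construct templates whose decoys cover $Q$ poorly.

### 4.1 Few Passes

**THEOREM 4.1.** *For all $K$ and $p$,* $\ \rho(K,p)\ge\lfloor K^{1/(p+1)}\rfloor/(p+1)$.

*Proof:* Let $D=\lfloor K^{1/(p+1)}\rfloor$. We may assume that $D\ge2$. Take $P=T=p+1$, and give every phase $p$ readings. Then $I_t$ contains every position except $p+2-t$.

Let $Q=\mathbb Z_D^p$. The piece $S_i(\omega)$ consists of the strings whose longest common prefix with $(\omega_1,\dots,\omega_p)$ has length exactly $p+1-i$.

Suppose that $\omega'$ first differs from $\omega$ at index $t$. The string $(\omega_1,\dots,\omega_p)$ lies in $S_i(\omega')$ only for $i=p+2-t$, and this position is not in $I_t$. So no decoy for $\omega$ contains this string.

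A cover therefore needs a wild trace at every point of $X'$, and so has at least $(1-\varepsilon)|X|$ sets. Since $K\ge D|Q|$, we have $OPT\le(p+1)|X|/D$. Now let $\varepsilon\to0$. ∎

### 4.2 A Random Template

For the sharp bound, we give each element of $Q$ an address of $p$ digits and disclose one digit in each pass. Fix a real $s\ge1$ and integers $W,M\ge1$ and $D\ge2$. Put $B=M+W$.

**Phases:** The positions are the strings in $\{0,\dots,B-1\}^p$ in lexicographic order, so $P=B^p$. In pass $j$ there is one phase for each string $v$ of length $j$. It reads the positions with prefix $v$. Thus $T\le2P$, and a world has one symbol $\omega_v$ for each phase $v$.

The *history* of $v=(v_1,\dots,v_j)$ is the list of phases
$$(v_1,\dots,v_{l-1},e),\qquad1\le l\le j,\quad0\le e\le v_l,$$
in time order. It has at most $pB$ entries and ends with $v$. The history of any entry is the initial segment ending at that entry. We write $\omega[v]$ for the restriction of $\omega$ to the history of $v$. The empty string has the empty history.

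**Pieces:** For each element $u\in Q$, each string $v$, and each possible value $y$ of $\omega[v]$, draw an *offset* $o(v,y)$ uniformly from $\{0,\dots,M-1\}$ and a *coin* $\xi(v,y)$ uniformly from $[0,1]$. All these variables are independent, and we suppress $u$ in the notation.

In the world $\omega$, the element builds its address one digit at a time. Suppose that it has built the prefix $v$, and let $o=o(v,\omega[v])$. It tries the extensions $v'=(v,o+a)$ for $a=0,\dots,W$ in order, and accepts the first one with
$$\xi(v',\omega[v'])\le\frac1{W+1-a}.$$
The accepted value of $a$ is called the *delay*. It is uniform in $\{0,\dots,W\}$.

The piece $S_i(\omega)$ consists of the elements whose address is $i$. It depends on the world only through $\omega[i]$. We therefore index pieces by the pairs $(i,\omega[i])$, of which there are at most $PD^{pB}$.

Define
$$\kappa=\ln s-1+\frac1s+\frac1W,\qquad\beta=\frac1s+\frac1W,\qquad\Phi(q)=p\kappa+\frac{q\beta}{M^p}.$$

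**LEMMA 4.1.** *Fix a world $\omega$ and an element $u$. Fix the indices of $q$ decoys for $\omega$ and of $w$ further, arbitrary pieces. Suppose that $\zeta=8w/M^p\le\frac12$. The probability that none of these pieces contains $u$ is at least*
$$\frac14\exp\Big(-\frac{\Phi(q)+1}{1-\zeta}\Big).$$
*If $w=0$, it is at least $e^{-\Phi(q)}$.*

*Proof:* Let $\tau=(o_j,a_j)_{j\le p}$ record the offsets and delays of $u$ in the world $\omega$. Its law $\mu$ is uniform.

*A second law.* Let $\nu$ be the law under which all entries of $\tau$ are independent, the offsets are uniform, and
$$\nu(a_j\ge a)=(1-a/W)^s\qquad(0\le a\le W).$$
Thus $a_j$ is distributed as $\lfloor Wz\rfloor$, where $z$ has density $s(1-z)^{s-1}$ on $[0,1)$. The relative entropy of this density with respect to the uniform one is $\ln s-1+1/s$. Rounding cannot increase relative entropy. Replacing the uniform law on $W$ values by the one on $W+1$ values adds at most $1/W$. So $\Lambda=\ln(\nu(\tau)/\mu(\tau))$ satisfies
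$$\mathbb E_\nu\Lambda\le p\kappa.\tag{4.1}$$
We also have
$$\sum_{a=0}^{W-1}\frac{\nu(a_j\ge a)}{W-a}=\frac1W\sum_{a=0}^{W-1}\Big(1-\frac aW\Big)^{s-1}\le\min(1,\beta).\tag{4.2}$$
From now on $\tau$ lies in the support of $\nu$, so every delay is below $W$.

*Branches.* Consider a piece $S_i(\omega')$. If $\omega'[i]=\omega[i]$, then $\tau$ determines whether it contains $u$. Otherwise, let $v=(i_1,\dots,i_{j-1},e)$ be the first phase in the history of $i$ at which the two worlds differ. We call $(v,\omega'_v)$ the *branch* of the piece. For a decoy, $v$ is a prefix of $i$, so $e=i_j$.

To decide whether $u\in S_i(\omega')$, follow the address construction along the history of $i$. Before phase $v$ it coincides with the construction in $\omega$, whose outcomes are given by $\tau$. From phase $v$ onward it uses variables whose index first differs from $\omega$ at $v$, with symbol $\omega'_v$. These variables are independent of $\tau$, and different branches use disjoint sets of them.

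*Decoys.* Let $a=i_j-o_j$. A decoy can contain $u$ only if the first $j-1$ digits given by $\tau$ agree with $i$, and $0\le a\le a_j$. In that case the coin at $v$ must accept, which has probability
$$h=\frac1{W+1-a}\le\frac12.$$
Each later digit uses a fresh offset, so it agrees with $i$ with probability at most $1/M$.

Let $Y(\tau)$ be the sum of $\Pr[u\in S\mid\tau]/(1-h)$ over those of the $q$ decoys $S$ that can contain $u$. Under $\nu$, each of the first $j-1$ digits agrees with $i$ with probability at most $1/M$. Each value of $a$ also has probability at most $1/M$. Since $h/(1-h)=1/(W-a)$, inequality (4.2) gives
$$\mathbb E_\nu Y\le q\beta/M^p.\tag{4.3}$$

*Arbitrary pieces.* Let $Z(\tau)$ be the sum of $\Pr[u\in S\mid\tau]$ over the $w$ further pieces. We claim that each term has $\nu$-expectation at most $2/M^p$. This is clear for a piece without a branch. For a piece with a branch, every digit other than the $j$-th contributes a factor of at most $1/M$, as above. For the $j$-th digit there are two cases.

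*Case 1: $o_j\ge e$.* All coins for this digit are fresh. At most $W+1$ offsets can produce the digit $i_j$, each with probability $1/(W+1)$. This case contributes at most $1/M$.

*Case 2: $o_j=e-a$ with $a\ge1$.* We need $a_j\ge a$. Given this, the delay in $\omega'$ is uniform on $W+1-a$ values. By (4.2), this case also contributes at most $1/M$.

This proves the claim. By Markov's inequality, the event $F=\{Z\le\frac14\}$ has $\nu(F)\ge1-\zeta$.

*Combining the branches.* Fix $\tau\in F$. No listed piece without a branch contains $u$, since it would contribute $1$ to $Z$. Within one branch, let $y$ be the conditional probability that one of the $q$ decoys contains $u$. Let $z$ be the contribution of this branch to $Z$.

If $y>0$, then $y\le h\le\frac12$, because all these decoys need the same coin to accept. So $u$ avoids all listed pieces of the branch with probability at least
$$1-y-z\ \ge\ (1-y)(1-2z)\ \ge\ e^{-y/(1-y)}(1-2z),$$
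and $y/(1-y)$ is at most the contribution of the branch to $Y$. The branches are independent given $\tau$. Hence $u$ avoids all listed pieces with conditional probability at least $e^{-Y}(1-2Z)$.

Averaging over $\mu$ and changing the measure, the probability in the lemma is at least
$$\mathbb E_\nu\big[e^{-\Lambda-Y}(1-2Z)\mathbf 1_F\big].$$
If $w=0$, the result follows from Jensen's inequality, (4.1) and (4.3).

In general, the negative part of $\Lambda$ has $\nu$-expectation at most $1$, because $x\ln(1/x)\le1$. So $\mathbb E_\nu[(\Lambda+Y)\mathbf 1_F]\le\Phi(q)+1$. Now apply Jensen's inequality conditionally on $F$, using $1-2Z\ge\frac12$ and $\nu(F)\ge1-\zeta\ge\frac12$. ∎

### 4.3 Set Cover

**LEMMA 4.2.** *There is an absolute constant $K_0$ with the following property. If $K\ge K_0$ and $(p\ln K)^6<K$, then*
$$\rho(K,p)\ge\Big(1-\frac4{\ln K}\Big)\,p\,(s-1),\qquad\text{where }s=\Big(\frac K{(p\ln K)^6}\Big)^{1/(p+3)}.$$

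*Proof:* Put $L=\ln K$ and $R=p(s-1)$. Use the random template with
$$W=\lceil ps\rceil,\qquad M=\lceil L\rceil pW,\qquad D=\lceil8L^2ps\rceil.$$
Then $P\le e^{1/L}M^p$. If $q\le RM^p$, then
$$\Phi(q)\le p\kappa+R\beta=p\ln s+\frac{ps}W\le p\ln s+1.$$
Suppose also that $w\le M^p/(8L)$, so that $\zeta\le1/L$. We have $p\ln s\le L$, and we may assume that $L\ge4$. By Lemma 4.1, each element avoids any fixed list of $q$ decoys and $w$ further pieces with probability at least $s^{-p}/(4e^4)$. Different elements do so independently.

The number of choices of a world and such a list is at most
$$D^{2P}\big(1+PD^{pB}\big)^{(R+1)P}.$$
We have $R+1\le ps$, $B=O(Lp^2s)$ and $\ln D=O(L)$. So the logarithm of this number is $O(Ps^2p^4L^2)$. By a union bound, there is a template with
$$|Q|=O(Ps^{p+2}p^4L^2)$$
in which no such list covers $Q$, for any world.

For this template, $LD|Q|/P=O(s^{p+3}p^5L^5)=O(K/(pL))$. This is at most $K$ once $K_0$ is large. Apply Theorem 3.1 with $\varepsilon=1/L$. Part (a) gives
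$$OPT\le(1+1/L)\,|X|P/D.$$

Suppose that the algorithm outputs a cover with $N$ sets. At every point of $X'$ it has more than $RM^p$ tame traces or more than $M^p/(8L)$ wild ones. On $X'$ it has at most $DN$ nonempty traces in total, and at most $N$ of them are wild. Hence
$$\Big(1-\frac1L\Big)|X|\ \le\ \frac{DN}{RM^p}+\frac{8LN}{M^p}\ \le\ \Big(1+\frac1L\Big)\frac{DN}{RM^p}.$$
Therefore
$$\frac N{OPT}\ \ge\ R\,\Big(1-\frac1L\Big)\Big(1+\frac1L\Big)^{-2}e^{-1/L}\ \ge\ \Big(1-\frac4L\Big)R.\qquad\blacksquare$$

Together, the two templates give our main theorem.

**THEOREM 4.2.** *Let $K\to\infty$, and let $p=p(K)\ge1$ satisfy $p=K^{o(1)}$. Then*
$$(1-o(1))\,g(K,p+2)\ \le\ \rho(K,p)\ \le\ g(K,p).$$
*If also $p/\sqrt{\ln K}\to\infty$, then $\rho(K,p)=(1-o(1))\,g(K,p)$.*

*Proof:* The upper bound is Lemma 2.1. Put $L=\ln K$.

Suppose first that $p\le L^{1/3}$. Theorem 4.1 gives $\rho(K,p)\ge K^{1/(p+1)}/(2p+2)$, while $g(K,p+2)\le(p+3)K^{1/(p+3)}$. The quotient of these two bounds is
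$$\frac{\exp\big(2L/((p+1)(p+3))\big)}{2(p+1)(p+3)},$$
which tends to infinity.

Now suppose that $p>L^{1/3}$. For $0\le y<x$ we have
$$\frac{e^{x-y}-1}{e^x-1}\ \ge\ 1-\frac{ye^x}{e^x-1}\ \ge\ 1-y-\frac yx.\tag{4.4}$$
Take $x=L/(p+3)$ and $y=6\ln(pL)/(p+3)$, so that $s=e^{x-y}$ in Lemma 4.2. Both $y$ and $y/x$ tend to $0$. Also $p/(p+3)\to1$ and $g(K,p+2)\ge L\to\infty$. Lemma 4.2 therefore gives the lower bound.

For the last statement, apply (4.4) with $x=L/(p+1)$ and $y=2L/((p+1)(p+3))$. It shows that $g(K,p+2)\ge(1-o(1))\,g(K,p)$. ∎

### 4.4 Maximum Coverage

**THEOREM 4.3.** *For every $p\ge1$ and $\delta>0$ there is a constant $K$ with the following property. No $p$-pass algorithm with $n\,\mathrm{polylog}\,n$ bits achieves the factor $1-(\frac p{p+1})^p+\delta$ for maximum coverage with sets of size at most $K$. This holds even on instances in which $k$ sets cover the universe.*

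*Proof:* We may assume that $\delta<1$. Let $\varepsilon=\delta/5$, and use the random template with $s=1+1/p$. As $W\to\infty$ and $M/W\to\infty$,
$$\Phi(P)\ \to\ p\ln s-p+\frac{p+1}s=p\ln s.$$
Fix $W$ and $M$ so that $e^{-\Phi(P)}\ge s^{-p}-\varepsilon$. Then fix $D\ge P/\varepsilon$.

The number of worlds and of collections of piece indices does not depend on $|Q|$. By Lemma 4.1 and the law of large numbers, for large $|Q|$ there is a template with the following property. For every world and every $q$, any $q$ decoys leave at least a fraction $e^{-\Phi(q)}-\varepsilon$ of $Q$ uncovered.

Apply Theorem 3.1 with $K=D|Q|$, and set $k=|X|P/D$. Then $OPT=n$. Let $q_x$ count the output sets that touch $x$. The average of $q_x$ over $X$ is at most $P$.

At most $k\le\varepsilon|X|$ points of $X'$ have a wild trace. So all but $2\varepsilon|X|$ points have only tame traces. The function $e^{-\Phi(q)}$ is convex, decreasing and at most $1$. Hence the uncovered fraction of the universe is at least
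$$\frac1{|X|}\sum_{x\in X}e^{-\Phi(q_x)}-3\varepsilon\ \ge\ e^{-\Phi(P)}-3\varepsilon\ >\ \Big(\frac p{p+1}\Big)^p-\delta.\qquad\blacksquare$$

With Lemma 2.2, this determines the limit of the optimal $p$-pass factor as $K\to\infty$.

### 4.5 Discussion

For $p\sim\lambda\ln K$ with $\lambda>0$ fixed, Theorem 4.2 gives the exact leading term
$$\rho(K,p)=\big(\lambda(e^{1/\lambda}-1)+o(1)\big)\ln K.$$
For $p=o(\log K)$ it gives $\rho(K,p)=\omega(\log K)$. A ratio of $O(\log K)$ therefore takes $\Theta(\log K)$ passes. Since $g(K,p)\ge\ln K$, no algorithm with $K^{o(1)}$ passes improves the leading term of offline greedy, even with unlimited computation.

Our bounds concern algorithms that output their sets. If an algorithm reports only where its sets occur in the stream, one more pass retrieves them, so the bounds apply with $p+1$ in place of $p$. We make no claim about algorithms that only estimate $OPT$.

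## 5 Related Work on Lower-Bound Techniques

Colouring a grid along nearly orthogonal directions goes back to Fischer et al. [9]. Goel, Kapralov and Khanna [10] brought this idea to streaming. Lemma 3.1 is closest to the extended Ruzsa–Szemerédi graphs of Assadi, Jiang and Xiang [1]. Their blueprints also reduce a streaming lower bound to a finite object, in the setting of one-pass matching.

Nested graphs of this kind are used for multi-pass matching by Konrad and Naidu [12]; see also Liu et al. [13]. Assadi et al. [3] use hierarchical embeddings for maximal independent set. Lemma 3.2 is a variant of the number-on-forehead pointer-jumping bound of [18], in which each pointer selects a whole group of subtrees.

The prefix template of Section 4.1 follows the nested sets of [5]. The random template draws on three earlier ideas: Feige's partition systems [7], the hiding of one useful set among similar ones in [8], and the random starting delays in [2].

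## 6 Conclusion

We have shown that the threshold algorithm gives essentially the best trade-off between passes and approximation for set cover with small sets. For $p=K^{o(1)}$ it is optimal up to a factor $1+o(1)$ and two passes. For maximum coverage, thresholding is optimal for each fixed number of passes in the limit of large $K$.

For fixed $p$, our upper and lower bounds on $\rho(K,p)$ differ by a factor of about $(p+1)^2$, and the leading constant remains open. We also leave open whether these lower bounds persist with $n^{1+c}$ bits of memory for a constant $c>0$.

## References

[1] S. Assadi, M. Jiang and M. Xiang. Semi-streaming matching in a single pass I: A new framework for lower bounds via blueprints. In *STOC*, 2026. arXiv:2607.14644.

[2] S. Assadi, M. Jiang and M. Xiang. Semi-streaming matching in a single pass II: Greedy is optimal. arXiv:2607.14656, 2026.

[3] S. Assadi, C. Konrad, K. K. Naidu and J. Sundaresan. $O(\log\log n)$ passes is optimal for semi-streaming maximal independent set. In *STOC*, 2024.

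[4] S. Assadi and J. Sundaresan. Settling the pass complexity of streaming set cover. In *STOC*, 2026. arXiv:2610.01007.

[5] A. Chakrabarti and A. Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. In *SODA*, 2016.

[6] Y. Emek and A. Rosén. Semi-streaming set cover. In *ICALP*, 2014.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

[8] M. Feldman, A. Norouzi-Fard, O. Svensson and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, 2020.

[9] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, 2002.

[10] A. Goel, M. Kapralov and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.

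[11] S. Har-Peled, P. Indyk, S. Mahabadi and A. Vakilian. Towards tight bounds for the streaming set cover problem. In *PODS*, 2016.

[12] C. Konrad and K. K. Naidu. An unconditional lower bound for two-pass streaming algorithms for maximum matching approximation. In *SODA*, 2024.

[13] Y. P. Liu, K. Naidu, H.-A. Nguyen and J. Sundaresan. An unconditional space-approximation lower bound for semi-streaming matching. arXiv:2610.36577, 2026.

[14] A. McGregor and H. T. Vu. Better streaming algorithms for the maximum coverage problem. In *ICDT*, 2017.

[15] N. Nisan. The communication complexity of approximate set packing and covering. In *ICALP*, 2002.

[16] A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar and O. Svensson. Beyond 1/2-approximation for submodular maximization on massive data streams. In *ICML*, 2018.

[17] B. Saha and L. Getoor. On maximum coverage in the streaming model & application to multi-topic blog-watch. In *SDM*, 2009.

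[18] E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 29(6):719–743, 2009.
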